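# ON NEWTON'S METHOD WITHOUT NONDISCRETE INDUCTION

Claude

*Autonomous unpublished manuscript*

We give a short common proof of two theorems of Argyros on Newton's method for operators with a Hölder continuous derivative. The hypotheses of each theorem bound the inverse of the derivative by a single constant on a ball which the iterates cannot leave, so that neither the majorant theorem nor nondiscrete induction is needed. The convergence theorem is proved as stated. The theorem on error bounds is false as printed; we prove it with its misprints corrected and with the starting condition that its original proof uses.

## 1. INTRODUCTION

Let $F$ map a subset of a Banach space $E$ into $E$. We look for a solution of

$$F(x)=0 \tag{1}$$

as the limit of the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\dots \tag{2}$$

Early results for a Hölder continuous $F'$, with exponent $p$, include those of Keller [5] and Rokne [11]. In this setting Argyros [1] gave:

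- (i) a convergence theorem, assuming that a scalar function $g$ has a suitable zero;
- (ii) a priori and a posteriori error bounds with the rate $\omega(r)=r^{1+p}$, assuming also that there is a function $h$ satisfying two inequalities.

His proof of (i) constructs a majorizing sequence and applies a theorem of Rheinboldt [10]. His proof of (ii) follows Potra and Pták [9]: it shows that the Newton map carries each set of a certain family into another, and applies Pták's induction theorem.

For related theorems there are several alternatives to these tools. In the Lipschitz case, Yamamoto [12] derives the bounds of [9] from the Kantorovich theorem, and Ferreira and Svaiter [4] prove that theorem with a scalar Newton sequence and invariant sets. Under weaker smoothness, Ezquerro and Hernández [3] work with three scalar sequences. All these arguments rest on a bound for $\|F'(x_n)^{-1}\|$ that changes with $n$.

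We show that a constant bound is enough to control the iteration in both (i) and (ii). After a factorization, the equation $g=0$ is the formula for the sum of a geometric series. The inequalities for $h$ telescope to one inequality in which $h$ no longer appears. Both theorems then follow from a single induction of a few lines (Lemma 2).

That induction is classical. It is the Hölder form of Mysovskikh's argument ([6]; see [7, Section 12.4]). The idea of passing from data at $x_0$ to a uniform bound on a ball is also known; see Polyak and Tremba [8] for the Lipschitz case. The contribution here is the reduction of both theorems to that argument. The only outside result we use is the mean value inequality.

The corrections needed in (ii) are listed after Theorem 2. We close with two examples. The first shows that the printed statement fails, and the second obtains the error bounds with constants for which no $h$ exists.

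## 2. PRELIMINARIES

Throughout, $F:E_1\subset E\to E$ is Fréchet-differentiable at each point of a convex set $E_2\subset E_1$, and $x_0\in E_2$. There are $p\in[0,1]$ and positive constants $c,c_1,d,r_0$ such that, for all $x,y\in E_2$,

$$\|F'(x)-F'(y)\|\le c\|x-y\|^p, \tag{3}$$

$$\|F'(x)-F'(x_0)\|\le c_1\|x-x_0\|^p, \tag{4}$$

and $F'(x_0)$ has a bounded inverse with

$$\|F'(x_0)^{-1}\|\le d,\qquad \|F'(x_0)^{-1}F(x_0)\|\le r_0. \tag{5}$$

Open and closed balls are denoted by $U(x,r)$ and $\bar U(x,r)$. We write $\delta_n=\|x_{n+1}-x_n\|$ and

$$m(r)=\|F'(x_0)^{-1}\|^{-1}-\min\{c,c_1\}\,r^p. \tag{6}$$

The mean value inequality [2, (8.5.1)] reads as follows. If $\varphi:[0,1]\to E$ and $\psi:[0,1]\to\mathbf R$ are differentiable and $\|\varphi'\|\le\psi'$, then $\|\varphi(1)-\varphi(0)\|\le\psi(1)-\psi(0)$.

The first lemma contains two standard estimates.

**LEMMA 1.** (a) *If $x\in E_2$, $\|x-x_0\|\le r$ and $m(r)>0$, then $F'(x)$ has a bounded inverse and*

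$$\|F'(x)^{-1}\|\le 1/m(r). \tag{7}$$

(b) *If $x_n,x_{n+1}\in E_2$ are related by* (2), *then*

$$\|F(x_{n+1})\|\le\frac{c}{1+p}\,\delta_n^{1+p}. \tag{8}$$

PROOF: (a) Put $A=F'(x_0)$ and $B=A-F'(x)$. By (3) and (4), $\|A^{-1}\|^{-1}-\|B\|\ge m(r)>0$. Hence $\sum_{k\ge0}(A^{-1}B)^kA^{-1}$ converges to an inverse of $A-B$ with norm at most $1/m(r)$.

(b) Put $v=x_{n+1}-x_n$ and $\varphi(t)=F(x_n+tv)-(1-t)F(x_n)$. Then $\varphi(0)=0$, $\varphi(1)=F(x_{n+1})$ and, by (2), $\varphi'(t)=(F'(x_n+tv)-F'(x_n))v$. By (3), the mean value inequality applies with $\psi(t)=c(t\delta_n)^{1+p}/(1+p)$. ■

For $K>0$ define positive numbers $t_n(K)$, nondecreasing in $K$, by

$$t_0(K)=r_0,\qquad t_{n+1}(K)=K\,t_n(K)^{1+p}. \tag{9}$$

**LEMMA 2.** *Let $K,R>0$ satisfy $\bar U(x_0,R)\subset E_2$ and*

$$\sum_{n\ge0}t_n(K)\le R,\qquad m(R)\ge\frac{c}{(1+p)K}. \tag{10}$$

*Then all the iterates* (2) *exist, lie in $U(x_0,R)$ and converge to a solution $x^*$ of* (1). *Moreover,*

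$$\delta_{n+1}\le K\delta_n^{1+p},\qquad n\ge0. \tag{11}$$

PROOF: By (7) and (10), $F'(x)$ is invertible on $U=U(x_0,R)$, with $\|F'(x)^{-1}\|\le(1+p)K/c$.

Suppose that $x_k\in U$ and $\delta_k\le t_k(K)$ for all $k\le n$, as is true for $n=0$. Then $\|x_{n+1}-x_0\|\le\sum_{k\le n}t_k(K)<R$. So $x_{n+1}\in U$, and (8) gives

$$\delta_{n+1}\le\|F'(x_{n+1})^{-1}\|\,\|F(x_{n+1})\|\le K\delta_n^{1+p}\le t_{n+1}(K).$$

This completes the induction. Since $\sum\delta_n\le R$, the iterates converge to some $x^*\in\bar U(x_0,R)$, and $F(x^*)=0$ by (8) and continuity. ■

The error bounds will be expressed through the functions

$$\omega(r)=r^{1+p},\qquad \sigma(r)=\sum_{k\ge0}\omega^{(k)}(r),\qquad \beta(r)=\sigma(r)-r=\sigma(\omega(r)), \tag{12}$$

where $p>0$, $0\le r<1$, and $\omega^{(k)}$ is the $k$-th iterate of $\omega$. All three are increasing. Since $\omega^{(k)}(r)=r^{(1+p)^k}\le r^{1+kp}$, we have $\sigma(r)\le r/(1-r^p)$.

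## 3. MAIN RESULTS

**THEOREM 1** ([1, Theorem 1]). *Assume* (3)–(5). *Suppose that*

$$g(r)=dc_1r^{1+p}+\Big(\frac{dcr_0^p}{1+p}-1\Big)r-dc_1r_0r^p+r_0$$

*has a least positive zero $r^*$, with $r^*>r_0$ and $dc_1(r^*)^p<1$. Then*

$$q=\frac{dcr_0^p}{(1+p)(1-dc_1(r^*)^p)}<1.$$

*If also $\bar U(x_0,r^*)\subset E_2$, then all the iterates* (2) *exist, lie in $U(x_0,r^*)$ and converge to a solution $x^*$ of* (1).

PROOF: We have

$$g(r)=\frac{dcr_0^p}{1+p}\,r-(r-r_0)(1-dc_1r^p),$$

so $g(r^*)=0$ means that $qr^*=r^*-r_0$. Thus $0<q<1$ and $r^*=\sum_{n\ge0}q^nr_0$.

Put $K^*=q/r_0^p$. Since $K^*t^{1+p}\le qt$ for $0<t\le r_0$, we have $t_n(K^*)\le q^nr_0$. Also

$$m(r^*)\ge\frac{1-dc_1(r^*)^p}{d}=\frac{c}{(1+p)K^*}.$$

So Lemma 2 applies with $K=K^*$ and $R=r^*$. ■

**THEOREM 2** ([1, Theorem 2], corrected). *Assume all the hypotheses of Theorem* 1, *with $p>0$ and $r_0<1$, and put $r_n=\omega^{(n)}(r_0)$. Let $h$ be a positive function on $(0,r_0]$ such that*

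$$h(r)\ge cr^p+h(\omega(r)),\qquad h(\omega(r))\ge\frac{c}{1+p}\qquad\text{for } r=r_0,r_1,r_2,\dots, \tag{13}$$

*and*

$$\|F'(x_0)^{-1}\|\,h(r_0)\le1. \tag{14}$$

*Let $Z(r)$ be the set of $x\in E_2$ at which $F'(x)$ has a bounded inverse and*

$$\|x-x_0\|\le\sigma(r_0)-\sigma(r),\qquad \|F'(x)^{-1}\|\,h(r)\le1,\qquad \|F'(x)^{-1}F(x)\|\le r.$$

*Then, in addition to the conclusions of Theorem* 1,

$$x_n\in Z(r_n),\qquad \|x_{n+1}-x_n\|\le r_n,\qquad n\ge0, \tag{15}$$

$$\|x_n-x^*\|\le\sigma(r_n),\qquad n\ge0, \tag{16}$$

$$\|x_n-x^*\|\le\beta(\|x_n-x_{n-1}\|),\qquad n\ge1. \tag{17}$$

PROOF: Put $s_n=\sum_{k<n}r_k=\sigma(r_0)-\sigma(r_n)$. Since $p\le1$, we have $s_n^p\le\sum_{k<n}r_k^p$. Summing the first inequality in (13) and using (14), we get

$$h(r_n)\le h(r_0)-c\sum_{k<n}r_k^p\le m(s_n). \tag{18}$$

Let $n\to\infty$. The second inequality in (13) gives

$$m(\sigma(r_0))\ge\frac{c}{1+p}. \tag{19}$$

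If $K^*\ge1$, then $\sigma(r_0)=\sum t_n(1)\le\sum t_n(K^*)\le r^*$, so by (19) Lemma 2 applies with $K=1$ and $R=\sigma(r_0)$. If $K^*<1$, we have already applied it with $K=K^*$. In either case (11) yields

$$\delta_{n+1}\le\omega(\delta_n),\qquad n\ge0.$$

Hence $\delta_n\le r_n$ and

$$\|x_n-x^*\|\le\sum_{k\ge0}\delta_{n+k}\le\sigma(\delta_n).$$

Inserting $\delta_n\le r_n$ gives (16), and inserting $\delta_n\le\omega(\delta_{n-1})$ gives (17). Finally $\|x_n-x_0\|\le s_n$, so (7) and (18) give $\|F'(x_n)^{-1}\|\,h(r_n)\le1$. This proves (15). ■

*Remark 1.* Theorem 2 corrects the printed statement in the following respects, each time in agreement with the proof in [1].

- (a) The definition of $Z(r)$ is printed with $\|F'(x)^{-1}\|h(r)\ge1$. Formula (33) of [1] uses the opposite inequality, as we do.
- (b) The proof in [1] starts from $x_0\in Z(r_0)$, with $r_0\in(0,1)$. This is condition (14), which is missing from the printed hypotheses.
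- (c) The inequalities (13) are stated for some $r$, but are used at every $r_n$.
- (d) The bound on the steps is printed as $\|x_n-x_{n-1}\|\le r_n$. This fails at $n=1$ whenever $r_0=\|x_1-x_0\|$.

Example 1 shows that (b) and (c) are needed.

No case is lost by assuming $p>0$ in Theorem 2, since (13) is impossible for $p=0$. The same holds for our assumption $r_0>0$: when $r_0=0$, the function $g$ has no least positive zero with $dc_1(r^*)^p<1$. On the other hand, [1] takes $E_2$ to be a ball and $h$ to be increasing, and states (17) only when $x_{n-1}\in Z(\|x_n-x_{n-1}\|)$. We have used none of these conditions.

*Remark 2.* The proof gives a test that involves neither $g$ nor $h$. Assume (3)–(5), with $p>0$ and $r_0<1$. If $\bar U(x_0,\sigma(r_0))\subset E_2$ and (19) holds, then Lemma 2 applies with $K=1$. So (2) converges to a solution of (1), and (16) and (17) follow as above.

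## 4. APPLICATIONS

**Example 1.** Let $F(x)=x^2-0.03$, $x_0=0.3$ and $E_2=U(x_0,1/2)\subset\mathbf R$. Take $p=1$, $c=c_1=2$, $d=5/3$ and $r_0=0.1$. Then

$$g(r)=\tfrac{10}{3}(r-0.15)(r-0.2),\qquad r^*=0.15,\qquad dc_1r^*=\tfrac12.$$

The increasing function $h(r)=1+2\sigma(r)$ satisfies both inequalities in (13) for every $r\in(0,1)$. Thus all the printed hypotheses of [1, Theorem 2] hold, and $x_0$ even belongs to the printed set $Z(r_0)$. However, $x_1=0.2$ and

$$|x_1-x^*|=0.2-\sqrt{0.03}>0.026>\sigma(0.01)=\sigma(r_1).$$

So (14) can be neither omitted nor reversed.

Now let $F(x)=x^2-0.24$, $x_0=0.6$ and $d=5/6$, with the other data as before. Here $g(r)=\frac53r^2-\frac{13}{12}r+\frac1{10}$, and Theorem 1 applies with $0.1<r^*<0.2$. Any increasing positive $h$ with $h(0.1)=1.2$ and $h(0.01)=1$ satisfies (14), and satisfies (13) at $r=r_0$. But

$$|x_1-x^*|=0.5-\sqrt{0.24}>0.010102>\sigma(r_1)=0.01010001\ldots$$

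So it is not enough to impose (13) at one point.

**Example 2.** The function $F(x)=\frac23x^{3/2}+x-3$ is taken from [1, Example 1]. On $E_2=(0,\infty)$ it satisfies (3) and (4) with $p=\frac12$ and $c=c_1=1$. For $x_0=\frac94$ we have $F'(x_0)=\frac52$, and we may take $r_0=0.6$. Then $0.46<r_1<0.47$ and $0.31<r_2<0.36$, so

$$\sigma(r_0)<0.6+0.47+\frac{0.36}{1-\sqrt{0.36}}<2,\qquad m(\sigma(r_0))>\tfrac52-\sqrt2>\tfrac23=\frac{c}{1+p}.$$

By Remark 2, the iterates converge to the zero of $F$ and satisfy (16) and (17). With these constants there is no function $h$ as in Theorem 2, since (13) and (14) would give

$$\tfrac52\ge h(r_0)\ge\sqrt{r_0}+\sqrt{r_1}+\sqrt{r_2}+\tfrac23>2.6.$$
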